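\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{The Exact Feasibility Region of Multi-Agent Assignment over
Stochastic Graphs with Imperfectly Trained Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $N$ agents must occupy each of $M$ regions for a prescribed fraction of the time. The agents run policies trained offline with Lagrange multipliers $\lambda$ as an input, and they communicate over links that fail at random. We determine exactly which requirements can be guaranteed. If training maximizes the Lagrangian up to an error $\beta\|\lambda\|+\epsilon$, then thresholds $c$ can be guaranteed almost surely if and only if $\|c\|_\infty\le 1-\beta$ and $\|c\|_1\le N-\beta\sqrt N$. These bounds do not involve $M$, $\epsilon$, the training horizon or the link probability, and the policies need not be continuous in $\lambda$. The previous guarantee for this model required $\|c\|_\infty<1-M(\beta+\epsilon)$, $\|c\|_1\le N-1$ and a Lipschitz condition, and it left a feasibility error. Our protocol sends one-bit messages. When both inequalities are strict, it uses finite memory and its violation probability decays exponentially. When either is tight, its convergence rate is optimal up to a logarithm for every $\beta>0$. In the strict case we also show that $O(\log T)$ one-bit messages up to time $T$ suffice, and that this order is necessary in general.
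\end{abstract}

\section{Introduction}

Constrained reinforcement learning expresses competing goals as lower bounds on long-run average rewards. Such problems have no duality gap \cite{paternain}, yet a policy that maximizes the Lagrangian at the optimal multipliers can be infeasible. State augmentation \cite{calvo} addresses this by training a policy that takes the multipliers as an input and continuing to update them during deployment. The system then alternates between behaviors whose time average meets the requirements.

Multi-agent assignment is a natural use of this idea. There are typically more regions to cover than agents, so the team has to rotate, and the multipliers indicate which regions are behind schedule. Two imperfections limit what can be promised. The trained policy is only an approximate maximizer, and an unreliable network leaves different agents with different multipliers.

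Agorio et al.\ studied this problem first on a fixed connected graph \cite{agorio24}. Their feasibility result requires thresholds with $\|c\|_1\le N-1$ and a training error $\beta<(1-\|c\|_\infty)/\sqrt M$. Agorio, Van Alen, Paternain, Calvo-Fullana and Bazerque \cite{agorio25} then considered links that are present with probability $p$ in a graph of diameter $d_G$. They damp the dual update by a factor $1-\alpha$ and assume that the value of the policy is $L$-Lipschitz in the multipliers. Their main theorem states almost sure feasibility within an error $\sqrt{\alpha M}$, provided that
\begin{equation}\label{eq:old}
\begin{gathered}
\|c\|_1\le N-1,\qquad \alpha\ge \frac{\eta d_GML}{pT_0\delta_0},\\
\delta_0:=1-\|c\|_\infty-M(\beta+\epsilon)>0,
\end{gathered}
\end{equation}
where $\eta$ is the step size and $T_0$ is the training horizon. A corollary removes the error by tightening the thresholds, which shrinks the admissible set further. More recently, Amaya-Corredor, Calvo-Fullana and Jonsson \cite{amaya} treated separable dynamics and additive rewards by consensus on the multipliers. They bound the constraint violation, again under a Lipschitz condition. Coverage rewards are not additive, so that result does not apply here.

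This paper replaces the sufficient conditions \eqref{eq:old} by a necessary and sufficient one. We keep the trained policies of \cite{agorio25} and change only their execution. We show that the thresholds that can be guaranteed with zero error are exactly those with
\[
\|c\|_\infty\le 1-\beta,\qquad \|c\|_1\le N-\beta\sqrt N.
\]
This holds for every $p>0$, without a Lipschitz condition, and even if the links depend on the states of the agents. The converse covers centralized protocols, so the network costs nothing in terms of the guaranteed thresholds. The step that makes the region exact is to pass only the $N$ largest multipliers to the policy. We also show that the number of messages needed up to time $T$ is $\Theta(\log T)$ in the worst case when both inequalities are strict. The gossip scheme of \cite{agorio25} sends a number of messages linear in $T$.

Several of our tools are established ones. The dual recursion and its quadratic potential come from Blackwell approachability \cite{blackwell} and max-weight scheduling \cite{tassiulas}. Approachability was applied to constrained reinforcement learning in \cite{miryoosefi}. It has been studied with bounded memory in \cite{lehrer} and with oracles that have a multiplicative error in \cite{garber}. Coordination through identical, delayed dual variables appears in \cite{neely}. We absorb the communication delay by interleaving two copies of the recursion, as in \cite{weinberger} and, for networks, \cite{qiu}. Using timing to save messages is classical in distributed computing \cite{frederickson}.

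Section~\ref{sec:problem} gives the model, and Section~\ref{sec:algorithm} gives the training assumption and the protocol. Section~\ref{sec:feasibility} states and proves the characterization. Section~\ref{sec:communication} treats the number of messages, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ agents with joint state $S_t=(S_t^1,\dots,S_t^N)$ and joint action $A_t=(A_t^1,\dots,A_t^N)$. Given the entire past, $S_{t+1}$ has law $\Prob(\cdot\mid S_t,A_t)$. The dynamics may couple the agents. For $M\ge N$ regions $\mathcal S_1,\dots,\mathcal S_M$ of the individual state space, define
\begin{equation}\label{eq:reward}
(r(S_t))_m=\max_{n}\ind[S_t^n\in\mathcal S_m],\qquad
\bar r_T=\frac1T\sum_{t=1}^T r(S_t).
\end{equation}
Given thresholds $c\in[0,1]^M$, the goal is
\begin{equation}\label{eq:goal}
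\liminf_{T\to\infty}\bar r_T\ge c\quad\text{almost surely.}
\end{equation}
Vector inequalities are entrywise, $(x)_m$ is the $m$-th entry of $x$, and $\|\cdot\|$ is the Euclidean norm.

The agents share a clock and communicate over a connected undirected graph $G=(\mathcal V,\mathcal E)$ of diameter $d_G$. At the start of each step, a random subset of $\mathcal E$ becomes available. We assume that, for some $p>0$, every $e\in\mathcal E$ and every $t$,
\begin{equation}\label{eq:graph}
\Prob(e\text{ is present at step }t\mid\text{the past})\ge p.
\end{equation}
The model of \cite{agorio25}, with independent Bernoulli$(p)$ links, is a special case. Condition \eqref{eq:graph} also permits links that are correlated with each other and with the states. Each agent observes only its own state, which of its links are present, and the messages it receives.

\section{Offline Training and Online Execution}\label{sec:algorithm}

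\subsection{Offline Training}

Training gives agent $n$ a policy $\pi^n(A_t^n\mid S_t^n,\lambda)$ with input $\lambda\in\R_+^M$. A \emph{rollout} is a block of $T_0$ steps. When all agents use the same input $\lambda$, its value is
\[
V_P(s,\lambda)=\E\Big[\frac1{T_0}\sum_{t=1}^{T_0}r(S_t)\,\Big|\,S_0=s\Big].
\]
Let $h(\lambda)$ be the sum of the $N$ largest entries of $\lambda$. This is the weighted reward earned by stationing the agents in the $N$ most valuable regions.

\begin{assumption}[Training error]\label{as:training}
There are $\beta\in[0,1)$ and $\epsilon>0$ such that, for all joint states $s$ and all $\lambda\in\R_+^M$,
\begin{equation}\label{eq:training}
\lambda^\top V_P(s,\lambda)\ge h(\lambda)-\beta\|\lambda\|-\epsilon.
\end{equation}
\end{assumption}

This is the training guarantee used in \cite{agorio25}. Assumption~1 there is $\lambda^\top(V-V_P)\le\beta\|\lambda\|+\epsilon$, where $V$ is the ideal value, and it is applied to every rollout regardless of its initial state. The proof of Lemma~1 there takes $\lambda^\top V=h(\lambda)$. In \cite{agorio25} the rollout sum runs from $0$ to $T_0-1$. That version implies ours, by applying it at $S_1$ and taking expectations.

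Two more hypotheses are made in \cite{agorio25}:
\begin{itemize}
\item \emph{Invariance.} An agent in a region has an action that keeps it there.
\item \emph{Lipschitz continuity.} Replacing the common input $\lambda$ by individual inputs $\lambda^1,\dots,\lambda^N$ changes the rollout value by at most $L\max_n\|\lambda^n-\lambda\|_\infty$, for some finite $L$.
\end{itemize}
An instance consists of an environment and a trained policy. We call it \emph{regular} if it satisfies these two hypotheses and Assumption~\ref{as:training}. Our guarantees use only Assumption~\ref{as:training}, while our lower bounds hold on regular instances.

\subsection{Online Execution}

A \emph{protocol} is a possibly randomized rule by which each agent chooses its messages and the input of its trained policy. A \emph{centralized} protocol may base all inputs on the full history. Our protocol has three components.

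\subsubsection{Truncated inputs}
For $\mu\in\R_+^M$, let $I(\mu)$ be the set of indices of its $N$ largest entries, with ties broken by index. Write $x_I$ for the vector that equals $x$ on $I$ and is zero elsewhere. An agent holding multipliers $\mu$ gives its policy the input
\begin{equation}\label{eq:input}
\Phi(\mu)=\Lambda\frac{\mu_{I(\mu)}}{\|\mu_{I(\mu)}\|},\qquad \Phi(0)=0.
\end{equation}
The discarded entries add nothing to $h$ but increase the error term in \eqref{eq:training}. For example, the input $\one$ guarantees total coverage $N-\beta\sqrt M-\epsilon$, whereas the indicator of $N$ regions guarantees $N-\beta\sqrt N-\epsilon$. The scale $\Lambda$ reduces the effect of $\epsilon$. Given a target $u\in[0,1]^M$ and an accuracy $\gamma\in(0,1)$, we set
\begin{equation}\label{eq:target}
a=(1-\gamma)u,\qquad \Lambda=\frac{\epsilon}{\gamma(1-\beta)}.
\end{equation}

\subsubsection{One-bit floods}
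A \emph{flood} is the maximum gossip of \cite{agorio24,agorio25} applied to a single bit for $w$ steps. Each agent starts with a bit. At each step, an agent holding a one sends it to every present neighbor to which it has not yet sent it in this flood. Each recipient sets its own bit to one. The flood \emph{fails} if some agent does not end with the maximum of the initial bits.

\begin{proposition}\label{prop:flood}
Under \eqref{eq:graph}, a flood sends at most $2|\mathcal E|$ one-bit messages. Conditionally on the past, it fails with probability at most $Ne^{d_G-pw/2}$. If all initial bits are zero, it sends nothing and cannot fail.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:flood}.
\end{proof}

\subsubsection{Sampled updates with restarts}
Time is divided into \emph{frames}, each made of $2K$ \emph{epochs} of $\ell$ steps. A frame therefore has length $H=2K\ell$. The multipliers are reset at the start of each frame, which erases any disagreement caused by a failed flood. During each epoch, the agents communicate the reward at one random instant of the preceding epoch. This takes $B=N+\lceil\log_2\ell\rceil$ floods. Algorithm~\ref{alg:frame} gives the details.

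\begin{algorithm}[t]
\caption{One frame at agent $n$, with parameters $(u,\gamma,K,q)$}
\label{alg:frame}
\begin{algorithmic}[1]
\STATE Set $\mu_0^n=\mu_1^n=0$ and count time from the frame start.
\FOR{$j=0,\dots,2K-1$}
\STATE Act with input $\Phi(\mu_j^n)$ at steps $j\ell,\dots,(j+1)\ell-1$.
\STATE Record which regions of $I(\mu_j^n)$ contain each of the states $S_{j\ell+1}^n,\dots,S_{(j+1)\ell}^n$.
\IF{$j\ge1$}
\STATE While acting, run $\lceil\log_2\ell\rceil$ floods in which agent $1$ announces the binary digits of $\tau_{j-1}-1$.
\STATE Run $N$ more floods. Start the $i$-th with a one if and only if $S^n_{(j-1)\ell+\tau_{j-1}}$ lies in the $i$-th region of $I(\mu_{j-1}^n)$.
\STATE Form $R_{j-1}^n$ from the resulting bits on $I(\mu_{j-1}^n)$, with zeros elsewhere.
\STATE Set $\mu_{j+1}^n=[\mu_{j-1}^n+a-R_{j-1}^n]_+$.
\ENDIF
\STATE At the end of the epoch, agent $1$ draws $\tau_j$ uniformly from $\{1,\dots,\ell\}$.
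\ENDFOR
\end{algorithmic}
\end{algorithm}

A confidence parameter $q\in(0,1)$ determines $w$ and $\ell$. For each $w$, let $\ell$ be the least positive multiple of $T_0$ with $\ell\ge Bw$. Then take the least $w$ such that
\begin{equation}\label{eq:window}
2KBNe^{d_G-pw/2}\le q.
\end{equation}
Since $B=O(N+\log(wT_0))$, these choices satisfy
\begin{equation}\label{eq:sizes}
\begin{aligned}
w&=O\Big(\frac1p\Big(d_G+\log\frac{KNT_0}{pq}\Big)\Big),\\
\ell&=O\big(T_0+w(N+\log w)\big).
\end{aligned}
\end{equation}
An epoch can contain many rollouts, so a slow network does not require retraining with a longer horizon.

\section{Feasibility Analysis}\label{sec:feasibility}

\subsection{Main Result}

Define the region
\begin{equation}\label{eq:region}
\C_\beta=\big\{c\ge0:\ \|c\|_\infty\le1-\beta,\ \|c\|_1\le N-\beta\sqrt N\big\}
\end{equation}
and the margin of $c$,
\begin{equation}\label{eq:margin}
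\delta=\min\Big\{1-\beta-\|c\|_\infty,\ \frac{N-\beta\sqrt N-\|c\|_1}{M}\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
Fix $N,M,\beta,\epsilon,T_0$, the graph $G$ and $p>0$. Feasibility \eqref{eq:goal} can be guaranteed under Assumption~\ref{as:training} and the network model \eqref{eq:graph} if and only if $c\in\C_\beta$. More precisely:
\begin{enumerate}
\item[(a)] If $c\in\C_\beta$, then Algorithm~\ref{alg:frame}, run with suitably growing frames, almost surely satisfies
\[
\bar r_T\ge c-\frac{\log T}{\sqrt T}\one\quad\text{for all large }T.
\]
\item[(b)] If $\delta>0$, then Algorithm~\ref{alg:frame} can be run with finite memory and identical frames of length
\[
H=\widetilde O\big(N\delta^{-2}(T_0+Nd_G/p)\big),
\]
so that, for every $T\ge1$,
\begin{equation}\label{eq:exponential}
\Prob(\bar r_T\ge c)\ge1-Me^{-\delta^2\lfloor T/H\rfloor/32}.
\end{equation}
In particular, almost surely $\bar r_T\ge c$ for all large $T$.
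\item[(c)] If $c\notin\C_\beta$, there is a regular instance on which every protocol, even a centralized one, is infeasible with probability one. If $\delta=0$ and $\beta>0$, there is a regular instance on which every such protocol has
\[
\limsup_{T\to\infty}\sqrt T\max_m(c-\bar r_T)_m=\infty\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

Here $\widetilde O$ hides logarithmic factors in the parameters. The conditions of \cite{agorio24} and those of \cite{agorio25} both imply $\|c\|_1\le N-1$, $\beta<1-\|c\|_\infty$ and $\beta\sqrt N<1$. Hence $\delta>0$, and part (b) gives exact feasibility with finite memory for every threshold admitted by either result.

As an illustration, take the experiment of \cite{agorio25}, with $N=5$, $M=6$ and $c=(0.1,0.2,\dots,0.6)$. Condition \eqref{eq:old} requires $\beta+\epsilon<1/15$, and the fixed-graph condition of \cite{agorio24} requires $\beta<0.164$. The exact condition is $\beta\le0.4$, for any $\epsilon$.

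Part (c) is a worst-case statement about protocols that act through the trained policy. A particular policy may do better than \eqref{eq:training} promises, but no larger region follows from the hypotheses of \cite{agorio25}.

\begin{remark}[Bounded training range]
Suppose that \eqref{eq:training} is known only for $\|\lambda\|\le\Lambda_0$. Rescaling every nonzero input to norm $\Lambda_0$ gives a policy that satisfies \eqref{eq:training} for all $\lambda$, with $\beta+\epsilon/\Lambda_0$ in place of $\beta$. Parts (a) and (b) then hold with this constant, provided it is less than one.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main} and Supporting Results}\label{sec:proof}

The first lemma shows that the reward earned in the $N$ selected regions pays for the weighted demand of all $M$ regions. Its proof uses the level-set decomposition familiar from submodular optimization \cite{lovasz}.

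\begin{lemma}\label{lem:direction}
Let Assumption~\ref{as:training} hold, let $u\in\C_\beta$, and define $a$ and $\Lambda$ by \eqref{eq:target}. For every state $s$ and every $\mu\in\R_+^M$,
\begin{equation}\label{eq:direction}
\mu_{I(\mu)}^\top V_P(s,\Phi(\mu))\ge\mu^\top a.
\end{equation}
\end{lemma}
\begin{proof}
The case $\mu=0$ is immediate. Otherwise, write $I=I(\mu)$ and $b=\beta+\epsilon/\Lambda=\beta+\gamma(1-\beta)$. Apply \eqref{eq:training} at $\Phi(\mu)$ and multiply by $\|\mu_I\|/\Lambda$ to get
\begin{equation}\label{eq:scaled}
\mu_I^\top V_P(s,\Phi(\mu))\ge\|\mu_I\|_1-b\|\mu_I\|.
\end{equation}
Relabel the regions so that the entries of $\mu$ are nonincreasing and $I=\{1,\dots,N\}$. Put $z_k=(\mu)_k-(\mu)_{k+1}\ge0$, with $(\mu)_{M+1}=0$, and $n_k=\min\{k,N\}$. If $\one_k$ is the indicator of the first $k$ entries, then
\[
\mu=\sum_{k=1}^Mz_k\one_k,\qquad \mu_I=\sum_{k=1}^Mz_k\one_{n_k}.
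\]
By the triangle inequality, the right side of \eqref{eq:scaled} is at least $\sum_kz_k(n_k-b\sqrt{n_k})$.

Next, $\one_k^\top u\le n_k-\beta\sqrt{n_k}$ for every $k$. For $k\le N$, this follows from $\one_k^\top u\le k(1-\beta)\le k-\beta\sqrt k$. For $k>N$, it follows from the bound on $\|u\|_1$. Therefore
\begin{align*}
n_k-b\sqrt{n_k}
&=(1-\gamma)(n_k-\beta\sqrt{n_k})+\gamma(n_k-\sqrt{n_k})\\
&\ge(1-\gamma)\one_k^\top u=\one_k^\top a.
\end{align*}
Multiplying by $z_k$ and summing proves \eqref{eq:direction}.
\end{proof}

Until a flood fails, all agents hold exactly the same multipliers. Lemma~\ref{lem:direction} then applies without any continuity of the policy, and it gives the following bound for one frame.

\begin{proposition}\label{prop:frame}
Let Assumption~\ref{as:training} and \eqref{eq:graph} hold, and let $u\in\C_\beta$. Condition on any history preceding a frame, and count time from its start. With probability at least $1-3q$, for all $T\le H$,
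\begin{equation}\label{eq:frame}
\sum_{t=1}^Tr(S_t)\ge Ta-7\ell\sqrt{NK\log(4M/q)}\,\one.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
In frame $i=1,2,\dots$, use
\[
u=c,\quad K=2^i,\quad\gamma=2^{-i},\quad q=(i+1)^{-2}.
\]
Constants in this proof may depend on the fixed problem parameters. By \eqref{eq:window} and \eqref{eq:sizes}, the epoch length $\ell_i$ satisfies $\ell_i\ge i+1$ and $\ell_i=O(i\log(i+1))$.

By the Borel--Cantelli lemma, almost surely \eqref{eq:frame} holds in all but finitely many frames. The exceptional frames contribute a finite total shortfall. Replacing $a$ by $c$ in \eqref{eq:frame} costs at most $\gamma H=2\ell_i$. Thus, on every initial segment of a nonexceptional frame $i$, the shortfall relative to $c$ is $O(2^{i/2}i\log^{3/2}(i+1))$. The sum of these bounds over frames $1,\dots,i$ has the same order.

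If time $T$ lies in frame $i\ge2$, then $T\ge2^i\ell_{i-1}\ge i2^i$. The total shortfall at time $T$ is therefore
\[
O\big(\sqrt{Ti}\,\log^{3/2}(i+1)\big)=o(\sqrt T\log T),
\]
because $i\le\log_2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
In every frame, use $u=c+\delta\one\in\C_\beta$ and
\[
\gamma=\frac\delta4,\quad q=\frac\delta{12},\quad
K=\Big\lceil\frac{196N}{\delta^2}\log\frac{48M}{\delta}\Big\rceil.
\]
The bound on $H$ follows from \eqref{eq:sizes}. We have $a\ge c+(3\delta/4)\one$, and the error term in \eqref{eq:frame} is at most $\delta H/4$. Given the past, the average reward of a frame is thus at least $c+(\delta/2)\one$ with probability at least $1-\delta/4$. Since $c+(\delta/2)\one\le\one$, its conditional mean is at least $c+(\delta/4)\one$.

Let $F=\lfloor T/H\rfloor$. If $F<8/\delta$, the right side of \eqref{eq:exponential} is negative and there is nothing to prove. Otherwise, apply the Azuma--Hoeffding inequality to each entry of the frame averages, which lie in $[0,1]$. With probability at least $1-Me^{-F\delta^2/32}$, we obtain $\bar r_{FH}\ge c+(\delta/8)\one$. On this event,
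\[
\bar r_T\ge\frac F{F+1}\bar r_{FH}\ge\bar r_{FH}-\frac1F\one\ge c.
\]
This proves \eqref{eq:exponential}. The almost sure statement follows from the Borel--Cantelli lemma.

Each agent stores two records of $N\ell$ bits, two multiplier vectors, and bounded counters and flags. The $m$-th entry of a multiplier has the form $i(a)_m-i'$ with integers $0\le i,i'\le K$. Hence $O(N\ell+M\log K)$ bits of working memory suffice.
\end{proof}

For the converse we construct a family of instances. Each agent has a position in $\{0,1,\dots,M\}$, and region $m$ is position $m$. An action is either a position, to which the agent then moves, or a vector in $\R_+^M$. The trained policy outputs its input vector as its action.

To define the effect of vector actions, fix for each set $I$ of $N$ regions a bijection $\sigma_I:\{1,\dots,N\}\to I$ with $\sigma_I(n)=n$ whenever $n\in I$. Fix also a Lipschitz function $f:\R_+^M\to[0,1]^M$ such that, for all $\lambda$ and all such $I$,
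\begin{equation}\label{eq:budget}
\lambda_I^\top f(\lambda)\le\beta\|\lambda\|+\epsilon/2.
\end{equation}
At step $t$, the environment draws fresh independent variables $\xi_t$, uniform on $[0,\epsilon/(2N)]^M$, and $U_t$, uniform on $[0,1]$. Agent $n$, playing the vector $\lambda^n$, is directed to region
\[
m=\sigma_{I(\lambda^n+\xi_t)}(n).
\]
It moves to $m$ if $U_t\ge(f(\lambda^N))_m$, and to position $0$ otherwise. If agent $N$ plays a position, read $\lambda^N$ as zero. Note that a region $m\le N$ can only be assigned to agent $m$.

\begin{lemma}\label{lem:instances}
These instances are regular for every $T_0$. This remains true if an uncontrolled component of the state selects $f$ at each step from finitely many such functions.
\end{lemma}
\begin{proof}
With a common input $\lambda$, the agents are directed to the distinct regions of $I=I(\lambda+\xi_t)$. Any $N$ entries of $\xi_t$ sum to at most $\epsilon/2$, so $\|\lambda_I\|_1\ge h(\lambda)-\epsilon/2$. By \eqref{eq:budget}, the expected weighted reward of each step is at least $h(\lambda)-\beta\|\lambda\|-\epsilon$. This gives Assumption~\ref{as:training}. The position actions give invariance.

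Suppose now that all inputs are within $\Delta$ of $\lambda$ in the maximum norm. All the sets $I(\lambda^n+\xi_t)$ equal $I(\lambda+\xi_t)$ unless two entries of $\lambda+\xi_t$ are within $2\Delta$ of each other. That event has probability at most $\binom M2 8N\Delta/\epsilon$. Since $f$ is Lipschitz, the comparisons of $U_t$ with the entries of $f(\lambda^N)$ and of $f(\lambda)$ differ with probability $O(\Delta)$. Each expected reward therefore changes by $O(\Delta)$, uniformly in $\lambda$ and the state. All these bounds hold step by step, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
We use two constant functions $f$. Both satisfy \eqref{eq:budget} by the Cauchy--Schwarz inequality. First let $f$ equal $\beta$ at an index $m$ with $(c)_m=\|c\|_\infty$, and zero elsewhere. For all inputs,
\begin{equation}\label{eq:converse1}
(r(S_{t+1}))_m\le\ind[U_t\ge\beta].
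\end{equation}
Second, let $f=(\beta/\sqrt N)\one$. For all inputs,
\begin{equation}\label{eq:converse2}
\|r(S_{t+1})\|_1\le N\,\ind[U_t\ge\beta/\sqrt N].
\end{equation}
The right sides are i.i.d.\ sequences with means $1-\beta$ and $N-\beta\sqrt N$. If $c$ violates one of the two inequalities in \eqref{eq:region}, the strong law of large numbers gives infeasibility with probability one on the corresponding instance.

If $\delta=0$, one of those inequalities is an equality. For $0<\beta<1$, the corresponding sequence in \eqref{eq:converse1} or \eqref{eq:converse2} has positive variance. The law of the iterated logarithm gives the second claim.
\end{proof}

For $\beta>0$ and large $T_0$, the first claim of (c) also holds with rollouts summed from $0$ to $T_0-1$, as in \cite{agorio25}. Use the instance for some $\beta'<\beta$ with $c\notin\C_{\beta'}$. Shifting the sum lowers $\lambda^\top V_P$ by at most $\sqrt N\|\lambda\|/T_0$.

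\begin{remark}[The scale of the inputs matters]
Take $M>N$ and $f=0$. Draw the first $N$ entries of $\xi_t$ uniformly from $[\epsilon/(4N),\epsilon/(2N)]$ and the others from $[0,\epsilon/(8N)]$. The proof of Lemma~\ref{lem:instances} still applies, with a larger Lipschitz constant. Started at zero, the damped multipliers of \cite{agorio25} have entries at most $\eta/\alpha$. If $\eta/\alpha<\epsilon/(8N)$, no agent is ever directed to region $M$. Thus, with the additive error in \eqref{eq:training}, that algorithm needs a lower bound on $\eta$ in addition to \eqref{eq:old}. The proof of \cite[Lemma~2]{agorio25} uses $\epsilon\|\lambda\|$ in place of $\epsilon$. Our proofs do not rely on that analysis.
\end{remark}

\section{Communication over a Stochastic Graph}\label{sec:communication}

The finite-memory protocol of Theorem~\ref{th:main}(b) communicates at a constant rate. With growing memory, far fewer messages are needed. Let $X_T$ be the total number of messages sent by the team before time $T$, counting each use of a link separately.

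\begin{theorem}\label{th:messages}
The following bounds hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:training} and \eqref{eq:graph}, if $\delta>0$, there is a protocol with one-bit messages such that $X_T=O(\log T)$ on every trajectory and, almost surely, $\bar r_T\ge c$ for all large $T$. It uses no shared randomness and no knowledge of $p$ or $d_G$.
\item[(b)] Let $N\ge3$, $0<\beta\le1/3$ and
\begin{equation}\label{eq:demanding}
(c)_1+(c)_2>2-2\sqrt2\,\beta.
\end{equation}
Let the links be independent Bernoulli$(p)$ variables, with any $p\in(0,1]$. There are a regular instance and a constant $\kappa>0$ such that every protocol achieving \eqref{eq:goal} on it has
\[
\liminf_{T\to\infty}\frac{X_T}{\log T}\ge\kappa\quad\text{a.s.}
\]
This holds even with messages of unlimited size, shared randomness and a known transition kernel.
\end{enumerate}
\end{theorem}
\begin{proof}
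See Appendices~\ref{app:upper} and \ref{app:lower}.
\end{proof}

Both parts apply on a nonempty open set of thresholds. For instance, take the first two entries slightly below $1-\beta$ and the others small. On this set the optimal number of messages is $\Theta(\log T)$.

For the upper bound, the epochs grow geometrically, and each uses a bounded number of messages whose timing carries the information. For the lower bound, the training error moves between two regions on a geometric time scale. One agent cannot see this change and has to be told about it repeatedly.

\section{Conclusion}\label{sec:conclusion}

Under the training guarantee \eqref{eq:training}, the thresholds that a team can be certain to meet are exactly those in $\C_\beta$. Truncating the multipliers reaches every point of this region, and one-bit messages over a stochastic graph reach the same region as a centralized controller. With a positive margin, exact feasibility is possible with finite memory, and it is also possible with $O(\log T)$ messages. These two guarantees come from different protocols. The results are theoretical, and we have not tested the protocols numerically. We have also not characterized the thresholds that can be guaranteed with no communication at all.

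\appendices

\section{Proof of Proposition~\ref{prop:flood}}\label{app:flood}

Each edge is used at most once in each direction, and only ones are sent. This proves the message count and the claim about zero bits.

Suppose that some initial bit is one, and fix an agent $n$. Let $d_s$ be the distance in $G$ from $n$ to the set of agents holding a one after $s$ steps. This distance never increases. If $d_s>0$, choose a shortest path from that set to $n$. Its first edge leads to an agent that has not yet received a one. With conditional probability at least $p$, this edge is present at the next step and the distance decreases. Hence $Z_s=2^{d_s}\ind[d_s>0]$ satisfies $\E Z_{s+1}\le(1-p/2)\E Z_s$, and
\[
\Prob(d_w>0)\le2^{d_G}(1-p/2)^w\le e^{d_G-pw/2}.
\]
A union bound over the agents completes the proof. \hfill$\square$

\section{Proof of Proposition~\ref{prop:frame}}\label{app:frame}

We first bound the growth of a projected recursion, using the hyperbolic cosine method for vector martingales \cite{pinelis}.

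\begin{lemma}\label{lem:growth}
Let $x_0=0$ and $x_{i+1}=[x_i+y_i]_+$. Suppose that, for a filtration $(\mathcal H_i)$, each $y_i$ is $\mathcal H_{i+1}$-measurable, $\|y_i\|\le\sigma$, and $\E[x_i^\top y_i\mid\mathcal H_i]\le0$. Then, for $z>0$,
\[
\Prob\Big(\max_{i\le K}\|x_i\|\ge z\Big)\le2e^{-z^2/(2K\sigma^2)}.
\]
\end{lemma}
\begin{proof}
Put $s=\|x_i\|$ and $\omega=x_i^\top y_i/(s\sigma)\in[-1,1]$, with $\omega=0$ if $s=0$. The projection does not increase the norm, so
\begin{align*}
\|x_{i+1}\|^2&\le s^2+2s\sigma\omega+\sigma^2\\
&=\tfrac{1+\omega}2(s+\sigma)^2+\tfrac{1-\omega}2(s-\sigma)^2.
\end{align*}
For $\theta>0$, the function $v\mapsto\cosh(\theta\sqrt v)$ is increasing and convex on $\R_+$, since its power series has nonnegative coefficients. Therefore
\begin{align*}
\cosh(\theta\|x_{i+1}\|)\le{}&\cosh(\theta s)\cosh(\theta\sigma)\\
&+\omega\sinh(\theta s)\sinh(\theta\sigma).
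\end{align*}
The last term has nonpositive conditional mean. It follows that $e^{-i\theta^2\sigma^2/2}\cosh(\theta\|x_i\|)$ is a nonnegative supermartingale starting at one. By the maximal inequality, the probability in question is at most $2\exp(K\theta^2\sigma^2/2-\theta z)$. Take $\theta=z/(K\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Let $\F_j$ be the history at the start of epoch $j$, including $S_{j\ell}$ and $\tau_{j-1}$. Let $\Omega_j\in\F_j$ be the event that no flood of this frame has failed before epoch $j$. Define the epoch average and its sample by
\[
W_j=\frac1\ell\sum_{t=1}^\ell r(S_{j\ell+t}),\qquad
\rho_j=r(S_{j\ell+\tau_j}).
\]
Given the history just before $\tau_j$ is drawn, $\rho_j$ has mean $W_j$. Define a reference sequence by $\mu_0=\mu_1=0$ and, for $0\le j<2K$,
\begin{equation}\label{eq:reference}
\begin{aligned}
R_j&=(\rho_j)_{I(\mu_j)},\\
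\mu_{j+2}&=\big[\mu_j+\ind[\Omega_j](a-R_j)\big]_+.
\end{aligned}
\end{equation}

\emph{Agreement.} For $j<2K$, on $\Omega_j$ we have $\mu_j^n=\mu_j$ for every $n$. This is clear for $j=0,1$. On $\Omega_{j+2}\subseteq\Omega_j$, the agents share $\mu_j$ by induction, and the floods of epoch $j+1$ succeed. Hence $R_j^n=R_j$ and $\mu_{j+2}^n=\mu_{j+2}$.

\emph{Drift.} On $\Omega_j$, epoch $j$ consists of $\ell/T_0$ rollouts with the common input $\Phi(\mu_j)$. Apply Lemma~\ref{lem:direction} conditionally at the start of each rollout. With $I=I(\mu_j)$, this gives on $\Omega_j$
\[
\E[\mu_j^\top R_j\mid\F_j]
=\E[(\mu_j)_I^\top W_j\mid\F_j]\ge\mu_j^\top a.
\]
Both $a$ and $R_j$ lie in $[0,1]^M$ and have entries summing to at most $N$. Thus $\|a-R_j\|^2\le\|a\|^2+\|R_j\|^2\le2N$. Lemma~\ref{lem:growth} now applies separately to the even and the odd terms of \eqref{eq:reference}, each with $K$ updates and $\sigma^2=2N$.

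\emph{Concentration.} Put $z=2\sqrt{NK\log(4M/q)}$. Each of the following events has probability at least $1-q$:
\begin{enumerate}
\item No flood fails, by Proposition~\ref{prop:flood} and \eqref{eq:window}.
\item $\|\mu_j\|\le z$ for all $j\le2K+1$, by Lemma~\ref{lem:growth}.
\item $\sum_{j<i}(\rho_j-W_j)\le z\one$ for all $i\le2K$. Each entry is a martingale with increments in $[-1,1]$, so the maximal Azuma--Hoeffding inequality bounds the probability of failure by $Me^{-z^2/(4K)}\le q$.
\end{enumerate}

Assume that all three occur. Then $a-R_j\le\mu_{j+2}-\mu_j$, and summing gives
\begin{equation}\label{eq:telescope}
\sum_{j<i}(a-R_j)\le\mu_i+\mu_{i+1}.
\end{equation}
Since $\rho_j\ge R_j$, we obtain $\sum_{j<i}W_j\ge ia-3z\one$. For $T\le H$, take $i=\lfloor T/\ell\rfloor$. Rewards are nonnegative and $a\le\one$, so
\[
\sum_{t=1}^Tr(S_t)\ge\ell\sum_{j<i}W_j\ge Ta-\ell(1+3z)\one.
\]
Finally, $z\ge2$ implies $1+3z\le7z/2$, which is \eqref{eq:frame}.
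\end{proof}

\section{Proof of Theorem~\ref{th:messages}(a)}\label{app:upper}

\emph{Protocol.} Take $u=c+\delta\one$ and $\gamma=\delta/4$, so that $a\ge c+(3\delta/4)\one$. Set $K=\lceil48N/\delta^2\rceil$ and $J=\lceil8/\delta\rceil$. Stage $k=1,2,\dots$ consists of $J$ frames, each with $2K$ epochs of length $2^kT_0$. The inputs, updates and resets are those of Algorithm~\ref{alg:frame}. Only the sampling and its communication change.

Index the rollouts of an epoch by the field with $2^k$ elements. At the end of epoch $j$, agent $1$ draws a uniformly random polynomial of degree at most three over this field. Its values at $k$ fixed distinct points select $k$ rollouts. By interpolation, these selections are uniform and four-wise independent, a construction due to Joffe \cite{joffe}. Let $\rho_j$ be the average reward over the selected rollouts, counted with multiplicity, and let $W_j$ be the average over the whole epoch.

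During epoch $j+1$, agent $1$ announces the polynomial, which takes $4k$ bits. Each agent $n$ then announces its $kNT_0$ occupancy bits for the selected rollouts and the regions of $I(\mu_j^n)$. If the agents share $\mu_j$ and all announcements arrive, each of them computes $R_j=(\rho_j)_{I(\mu_j)}$.

To send the announcements, split them into blocks of $\lceil k/2\rceil$ bits. There are at most $D=8+2N^2T_0$ blocks per epoch. Allocate to each block $2^{\lceil k/2\rceil}$ consecutive floods of length $w=k$. The owner of the block starts with a one in the flood whose index is the value of the block. All other initial bits are zero. A block that does not arrive is read as zero. This takes at most $Dk2^{\lceil k/2\rceil}$ steps, which fits in an epoch for all large $k$. In the finitely many earlier stages, the agents are silent and use input zero.

\emph{Message count.} At most $D$ floods per epoch start with a one. By Proposition~\ref{prop:flood}, each stage uses at most $4|\mathcal E|DKJ$ messages. Stage lengths double, so $X_T=O(\log T)$.

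\emph{Feasibility.} Put $e_k=k^{-1/8}$, and consider three bad events for an epoch $j$ of a frame in stage $k$.
\begin{enumerate}
\item A flood fails. This has probability at most $DNe^{d_G-pk/2}$.
\item $\|\rho_j-W_j\|_\infty>e_k$. Condition on the trajectory of the epoch. A sum of $k$ centered, four-wise independent variables in $[-1,1]$ has fourth moment at most $3k^2$. Markov's inequality bounds the probability by $3M/(k^2e_k^4)=3Mk^{-3/2}$.
\item The agents share a vector $\mu_j$, but
\[
(\mu_j)_{I(\mu_j)}^\top W_j<\mu_j^\top a-e_k\|\mu_j\|_1.
\]
The weighted average reward of each of the $2^k$ rollouts lies in $[0,\|\mu_j\|_1]$. By Lemma~\ref{lem:direction}, its conditional mean is at least $\mu_j^\top a$. The Azuma--Hoeffding inequality bounds the probability by $\exp(-2^{k+1}e_k^2)$.
\end{enumerate}
These bounds are summable in $k$, and every stage has $2KJ$ epochs. Almost surely, no bad event occurs after some finite stage.

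In any later frame, the agents agree on $\mu_j$ throughout. Extend the sequence to $\mu_{2K+1}$ by the same recursion. Since $\|\mu_j\|_1\le K\|a\|_1\le KN$, we have $\mu_j^\top(a-R_j)\le2e_kKN$. For large $k$, it follows that
\[
\|\mu_{j+2}\|^2\le\|\mu_j\|^2+4e_kKN+2N\le\|\mu_j\|^2+3N.
\]
Thus $\|\mu_{2K}\|$ and $\|\mu_{2K+1}\|$ are at most $\sqrt{3NK}$. Telescoping as in \eqref{eq:telescope}, the average reward of the frame is at least
\[
a-\big(\sqrt{3N/K}+e_k\big)\one\ge c+(\delta/2-e_k)\one.
\]
The running average along the ends of frames therefore has limit inferior at least $c+(\delta/2)\one$.

After the first stage, an unfinished frame takes up at most a fraction $2/J\le\delta/4$ of the elapsed time. This is because the preceding stage had $J$ frames of half its length. Hence $\liminf_T\bar r_T\ge c+(\delta/4)\one$ almost surely. \hfill$\square$

\section{Proof of Theorem~\ref{th:messages}(b)}\label{app:lower}

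\emph{The instance.} Define $\zeta>0$ by
\[
5\zeta=(c)_1+(c)_2-2+2\sqrt2\,\beta,
\]
and put $Q=\lceil1/\zeta\rceil\ge2$. Let $\nu(\lambda)=\beta\|\lambda\|+\epsilon/2$ and
\[
g_m(\lambda)=\frac{\nu(\lambda)}{\max\{(\lambda)_m,\nu(\lambda)\}},\qquad m=1,2.
\]
These functions take values in $[0,1]$. They are Lipschitz because the numerator and denominator are Lipschitz, the ratio is bounded, and the denominator is at least $\epsilon/2$. Moreover,
\begin{equation}\label{eq:twolosses}
g_1(\lambda)+g_2(\lambda)\ge2\sqrt2\,\beta\quad\text{for all }\lambda.
\end{equation}
If either term equals one, this follows from $\beta\le1/3$. Otherwise $(\lambda)_1$ and $(\lambda)_2$ are positive, and the sum is at least
\[
\beta\|\lambda\|\Big(\frac1{(\lambda)_1}+\frac1{(\lambda)_2}\Big)
\ge\frac{4\beta\|\lambda\|}{(\lambda)_1+(\lambda)_2}\ge2\sqrt2\,\beta.
\]

Use the construction of Lemma~\ref{lem:instances}, adding a clock and a label $v\in\{1,2\}$ to the state of agent $1$. The clock starts at zero. At time $Q^k$, the label is replaced by an independent uniform value $v_k$. It keeps this value during the phase $P_k=\{Q^k,\dots,Q^{k+1}-1\}$. The function $f$ equals $g_v$ in entry $v$ and is zero elsewhere. Since $(\lambda)_vg_v(\lambda)\le\nu(\lambda)$, condition \eqref{eq:budget} holds and the instance is regular.

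\emph{Silent phases.} Because $N\ge3$, agent $N$ is never directed to region $1$ or $2$. Its next position depends only on its own input and on $\xi_t$.

For $t\in P_k$, let $\tilde\lambda_t$ be the input that agent $N$ would use if it received no message during this phase. These inputs are determined by its observations before the phase, together with the variables $\xi_t$, the links and the random choices of the protocol. They are therefore independent of $v_k$ and of $(U_t)_{t\in P_k}$. Define
\[
Y_{k,m}=\frac1{|P_k|}\sum_{t\in P_k}\ind[U_t<g_m(\tilde\lambda_t)],\qquad m=1,2.
\]
Condition on the inputs $\tilde\lambda_t$. By \eqref{eq:twolosses} and Hoeffding's inequality,
\[
\Prob\big(Y_{k,1}+Y_{k,2}<2\sqrt2\,\beta-\zeta\big)\le e^{-|P_k|\zeta^2/2}.
\]
These probabilities are summable. Let $m_k\in\{1,2\}$ maximize $Y_{k,m}+(c)_m$, with ties broken by index. By the definition of $\zeta$, almost surely for all large $k$,
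\begin{equation}\label{eq:silent}
1-Y_{k,m_k}\le(c)_{m_k}-2\zeta.
\end{equation}

\emph{Counting messages.} Condition on all sources of randomness other than the labels. Then $m_k$ is a function of $v_0,\dots,v_{k-1}$, while $v_k$ is uniform and independent of these. The events $\{v_k=m_k\}$ are thus independent with probability $1/2$, and they almost surely have asymptotic frequency $1/2$.

Suppose that $v_k=m_k$, that \eqref{eq:silent} holds, and that agent $N$ receives no message during $P_k$. Its actual inputs are then $\tilde\lambda_t$, and region $m_k$ is empty after every step of the phase with $U_t<g_{m_k}(\tilde\lambda_t)$. Consequently,
\[
(\bar r_{Q^{k+1}})_{m_k}\le\frac1Q+1-Y_{k,m_k}\le(c)_{m_k}-\zeta.
\]
Under \eqref{eq:goal}, this almost surely happens for only finitely many $k$. Agent $N$ must therefore receive a message in all but finitely many of the phases with $v_k=m_k$. There are $\lfloor\log_QT\rfloor$ complete phases before time $T$, so
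\[
\liminf_{T\to\infty}\frac{X_T}{\log T}\ge\frac1{2\log Q}\quad\text{a.s.}
\]
This proves the claim with $\kappa=1/(2\log Q)$. \hfill$\square$

\end{document}
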